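# Exact Uniform Convergence Rate of the SNP Density Estimator and Two Ways to Accelerate It

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the uniform convergence rate of the SNP (semi-nonparametric) density estimator on a compact interval. The true density is Hölder smooth of order $s>1/2$ and stays strictly above the small floor built into SNP densities. With a nonrandom number $K$ of terms, the estimator is consistent in the sup norm, uniformly over such a Hölder class, if and only if $K\to\infty$ and $K^2/n\to0$. Its worst-case error is then of exact order $K/\sqrt n+K^{1/2-s}$. The best resulting rate is $n^{-(2s-1)/(4s+2)}$, compared with the bound $n^{-(s-2)/(2s+2)}$ of Kim (2006). For $s>1$, drawing $K$ at random improves the rate to $n^{-s/(2s+2)}$ up to a logarithm, and no rule for selecting $K$ achieves a better power of $n$. Finally, for every $s>1/2$, a triangular transformation of the fitted coefficients, tuned to $s$, gives an SNP density that attains the minimax rate $(\log n/n)^{s/(2s+1)}$ on the whole interval.

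Keywords: SNP Density Estimator, Uniform Convergence Rate, Nonconcave Likelihood, Boundary Effect

JEL Classification: C13 C14

## 1 Introduction

Gallant and Nychka (1987) propose to estimate a density by maximum likelihood over squared polynomials multiplied by a normal density. Rates for this SNP estimator are given by Fenton and Gallant (1996) in $L_1$ and by Coppejans and Gallant (2002) in the Hellinger metric. Kim (2006) truncates the support to a compact interval and states the uniform rate $n^{-(s-2)/(2s+2)}$, up to an arbitrarily small power of $n$, for densities with $s\ge3$ derivatives. We know of no sharper uniform bound for this estimator. As Kim notes, it falls short of the optimal rate $(\log n/n)^{s/(2s+1)}$ (Khasminskii (1978), Stone (1982)), which Stone (1990) reaches with log-splines.

This paper finds the exact rate of Kim's estimator and then improves on it within the same family of densities. We assume Hölder smoothness $s>1/2$ and a density strictly above the SNP floor. First, the best worst-case rate with a nonrandom truncation point is exactly $n^{-(2s-1)/(4s+2)}$. Second, for $s>1$, a random truncation point gives $n^{-s/(2s+2)}(\log n)^{1/(s+1)}$, and no data-driven rule beats $n^{-s/(2s+2)}$. Third, smoothing the fitted coefficients gives the optimal rate, endpoints included, with no extra logarithm. At $s=3$, Kim's exponent is $1/8$, and these three exponents are $5/14$, $3/8$ and $3/7$.

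The closest results concern linear series regression. Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) bound uniform errors through Lebesgue constants. Maran and Szepesvári (2026) show that polynomial regression with $K$ terms amplifies noise by $K$ and approximation error by $\sqrt K$, and they remove the second factor by reweighting coefficients. Peng (2026) shows that Legendre ridge regression misses the optimal uniform rate under any tuning and that a Sobolev penalty restores it. The form $K/\sqrt n+K^{1/2-s}$ is therefore what linear theory suggests.

The SNP likelihood, however, is not concave, and it barely distinguishes a polynomial from one that changes sign near an endpoint. Agarwal, Chen, and Sarma (2015) study the corresponding sign problem for band-limited functions. Our main step shows that the *global* maximizer has no sign change throughout the range in which the estimator is uniformly consistent.

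Section 2 obtains the exact rate. Section 3 treats random truncation and smoothing, and Section 4 concludes. Proofs not given in the text are in the Appendix.

## 2 The SNP Estimator on a Compact Support

Let $\phi$ be the normal density truncated to a compact interval $\mathcal X$, with location and scale fixed as in Kim (2006). After an affine change of variable, $\mathcal X=[-1,1]$. We use only that $\phi$ is a positive $C^\infty$ density on $\mathcal X$. Let $\mathcal P_K$ denote the polynomials of degree less than $K$, and fix $\epsilon_0\in[0,1)$. The first $K$ Hermite functions span $e^{-x^2/4}\mathcal P_K$, so Kim's class of densities is

$$\mathcal F_K=\Big\{(P^2+\epsilon_0)\phi:\ P\in\mathcal P_K,\ \int P^2\phi=1-\epsilon_0\Big\}.$$

The SNP estimator $\widehat f_K=(\widehat P^2+\epsilon_0)\phi$ is any global maximizer of $\sum_{i=1}^n\log f(x_i)$ over $\mathcal F_K$. A maximizer exists by compactness.

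We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Lebesgue norms on $\mathcal X$. With $\underline s=\lceil s\rceil-1$, the Hölder norm is

$$\|h\|_{C^s}=\max_{j\le\underline s}\|h^{(j)}\|_\infty+\sup_{x\ne y}\frac{|h^{(\underline s)}(x)-h^{(\underline s)}(y)|}{|x-y|^{s-\underline s}}.$$

### 2.1 Exact Uniform Convergence Rate

Fix $s>1/2$ and constants $0<c_0<\sqrt{1-\epsilon_0}<c_1$.

**Assumption 2.1** *The data $\{x_i\}_{i=1}^n$ are i.i.d. from a density in*

$$\mathcal H=\big\{f_0=(h^2+\epsilon_0)\phi:\ h\ge c_0,\ \|h\|_{C^s}\le c_1,\ \textstyle\int f_0=1\big\}.$$

Every positive density with $s$ continuous derivatives belongs to such a class once $\epsilon_0$ is small. Kim also takes $\epsilon_0$ small, and uses this to make the Hessian definite. Proposition 2.1 below covers densities that touch the floor $\epsilon_0\phi$.

We allow $f_0$ to depend on $n$, so all $O_p$ statements are uniform over $\mathcal H$. We write $W_n=\Omega_p(a_n)$ if $\lim_{c\downarrow0}\limsup_n\Pr(W_n<ca_n)=0$. Define

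$$z=z(x)=1+K\sqrt{1-x^2}.$$

**Theorem 2.1** *Suppose Assumption 2.1 holds, $K$ is nonrandom, $K\to\infty$ and $K^2/n\to0$. With probability tending to one, $\widehat f_K$ is unique and $\widehat P$ has no zero in $\mathcal X$. Moreover, with a factor $O_p(1)$ that does not depend on $x\in\mathcal X$,*

$$|\widehat f_K(x)-f_0(x)|\le O_p(1)\left\{\frac K{\sqrt n}\sqrt{\frac{\log(2z)}{z}}+K^{-s}\Big(\log K+\sqrt{\frac Kz}\Big)\right\}.\tag{1}$$

*In particular,*

$$\|\widehat f_K-f_0\|_\infty=O_p\big(K/\sqrt n+K^{1/2-s}\big).\tag{2}$$

On a fixed compact subset of $(-1,1)$, (1) gives $O_p(\sqrt{K\log K/n}+K^{-s}\log K)$, which for $K\asymp(n\log n)^{1/(2s+1)}$ is within a factor $(\log n)^{1/(2s+1)}$ of the optimal rate. The slower rate (2) comes from the endpoints. It cannot be improved.

**Theorem 2.2** *Suppose Assumption 2.1 holds.*

*(i) If $m\to\infty$ and $m^2/n\to0$, then $\inf_{K\ge m}\|\widehat f_K-f_0\|_\infty=\Omega_p(m/\sqrt n)$ for every sequence of densities $f_0\in\mathcal H$.*

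*(ii) If $K$ is nonrandom, $K\to\infty$ and $K^2/n\to0$, there is a sequence $f_0\in\mathcal H$ for which $\|\widehat f_K-f_0\|_\infty=\Omega_p(K/\sqrt n+K^{1/2-s})$.*

*(iii) There is a sequence $f_0\in\mathcal H$ for which $\inf_{K\ge1}\|\widehat f_K-f_0\|_\infty=\Omega_p(n^{-s/(2s+2)})$.*

**Corollary 2.1** *Suppose Assumption 2.1 holds and $K$ is nonrandom. Then $\|\widehat f_K-f_0\|_\infty=o_p(1)$ uniformly over $\mathcal H$ if and only if $K\to\infty$ and $K^2/n\to0$. The choice $K\asymp n^{1/(2s+1)}$ gives the rate $n^{-(2s-1)/(4s+2)}$. For every other nonrandom choice, the error is $\Omega_p$ of this rate along some sequence in $\mathcal H$.*

For comparison, Theorem 2.1 of Kim (2006) requires $s\ge3$ and $K=O(n^\alpha)$ with $\alpha<1/3$. Its bound is $\zeta(K)^2(n^{-1/2+\alpha/2+\delta}+K^{-s/2})$, where $\zeta(K)$ is the largest Euclidean norm of the orthonormalized basis vector. The rate quoted in Section 1 uses $\zeta(K)=O(\sqrt K)$ from Lemma B.1 there. That lemma does not hold at the endpoints: $\zeta(K)^2=\sup_{x,P}P(x)^2\phi(x)/\int P^2\phi$ has the order of the Legendre kernel at $(1,1)$, which equals $K^2/2$. Both terms of (2) are smaller than Kim's even if $\zeta(K)=O(\sqrt K)$ is granted.

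A weaker improvement holds without any lower bound on $h$.

**Proposition 2.1** *Let $\epsilon_0>0$ and $s>1$, and drop the condition $h\ge c_0$ from Assumption 2.1. If $K$ is nonrandom, $K\to\infty$ and $K^3\log n/n\to0$, then $\|\widehat f_K-f_0\|_\infty=O_p(K^{3/2}\sqrt{\log n/n}+K^{1-s})$.*

### 2.2 Derivation of the Rate

We first construct a positive stationary point of the likelihood and then show that it is the global maximizer. Constants $C,c>0$ depend only on $(s,c_0,c_1,\epsilon_0,\phi)$, and $C_A$ may also depend on a number $A\ge1$. Put

$$\kappa=K/\sqrt n,\qquad \eta=\kappa+K^{1/2-s},\qquad\beta=\min(s,1).$$

In the lemmas, "$n$ large" means that $K$ is large enough and $\kappa$ small enough, given $A$.

Let $\mathbb P_n$ be the empirical measure, $\mathbb P_0$ the true distribution and $\mathbb G=\mathbb P_n-\mathbb P_0$. Let $\Pi$ be the $L_2(dx)$ projection on $\mathcal P_K$, with kernel $k(x,y)$. For a signed measure $\xi$, write $\Pi\xi=\int k(\cdot,y)\,d\xi(y)$. Define

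$$\Psi(y)=\frac y{y^2+\epsilon_0},\qquad\omega=\frac{2h^2\phi}{h^2+\epsilon_0},\qquad\ell=h\phi.$$

The functions $\omega$ and $\ell$ are bounded away from zero and have bounded $C^s$ norms.

Jackson's theorem states that any $F$ is within $C\|F\|_{C^s}K^{-s}$ of $\mathcal P_K$ in the sup norm (DeVore and Lorentz (1993, Chapter 7)). Fix any nonrandom $p\in\mathcal P_K$ such that $e=h-p$ satisfies $\|e\|_\infty\le CK^{-s}$.

With Lagrange multiplier $1+\tau$, the first order conditions for a polynomial $P$ without zeros are

$$\Pi\xi=0,\quad\text{where }\xi=\Psi(P)\,\mathbb P_n-(1+\tau)P\phi\,dx,\qquad\int P^2\phi=1-\epsilon_0.\tag{3}$$

Their linearization leads to the following system.

**Lemma 2.1** *For $F\in\mathcal P_K$ and $\gamma\in\mathbb R$, the equations*

$$\Pi(\omega v+\tau\ell)=F,\qquad\int\ell v=\gamma$$

*have a unique solution $(v,\tau)=\mathcal S(F,\gamma)$ in $\mathcal P_K\times\mathbb R$. It satisfies*

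$$\|v\|_2+|\tau|\le C(\|F\|_2+|\gamma|),\qquad|\omega v-F|\le C\sqrt{K/z}\,(\|F\|_2+|\gamma|).$$

The leading stochastic term is $Y=\Pi(\Psi(p)\mathbb G)$. Appendix B defines an event $\mathcal E_A$, of probability at least $1-C/A^2$, on which

$$|Y|\le CA\kappa\sqrt{\log(2z)/z},\qquad\|Y\|_2\le CA\kappa K^{-1/2}.\tag{4}$$

**Lemma 2.2** *On $\mathcal E_A$, for $n$ large, (3) has a solution $(\widetilde P,\tau)$ with $\widetilde P=p+v\ge c_0/2$ and*

$$(v,\tau)=\mathcal S\Big(Y+\Pi(\omega e)+R,\ \int\ell e+r\Big),\tag{5}$$

*where $R\in\mathcal P_K$, $r\in\mathbb R$, and*

$$|R|\le C_A\eta^2z^{-1/2},\qquad\|R\|_2+|r|\le C_A\eta^2K^{-1}\log^3K,\tag{6}$$

$$|v|\le C|Y|+C_A\big(K^{-s}\log K+\eta z^{-1/2}\big),\qquad|\tau|\le C_A\eta K^{-1/2}.\tag{7}$$

**Lemma 2.3** *On $\mathcal E_A$, for $n$ large, every $P\in\mathcal P_K$ with $\int P^2\phi=1-\epsilon_0$ satisfies*

$$\mathbb P_n\log\frac{P^2+\epsilon_0}{\widetilde P^2+\epsilon_0}\le-c\,\big\||P|-\widetilde P\big\|_2^2.$$

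The idea behind Lemma 2.3 is as follows. A zero of $P$ at a point where $z=Z$ costs at least a constant times $Z/K^2$ in likelihood. If all zeros lie in $\{z\le Z\}$, the data can reward the sign changes by only a vanishing fraction of the total cost.

Lemma 2.3 gives $\widehat P=\pm\widetilde P$, and we take the positive sign from now on. Since $\widehat f_K-f_0=\phi(\widetilde P+h)(v-e)$, the bounds (4) and (7) give (1). As $A$ is arbitrary, Theorem 2.1 follows.

For later use, let $(v_1,\tau_1)=\mathcal S(\Pi(\omega e),\int\ell e)$, which is nonrandom. Applying Lemma 2.1 to $\mathcal S(Y+R,r)$ and using (4) and (6), we get on $\mathcal E_A$

$$\|\widehat P-h-(v_1-e)\|_\infty\le C_A(\kappa+\eta^2).\tag{8}$$

## 3 Faster Rates within the SNP Class

### 3.1 Random Truncation

The bias $K^{1/2-s}$ arises when $h$ oscillates at the frequency $K$. When $s>1$, a given $h$ can do this for only a small fraction of the values of $K$.

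**Theorem 3.1** *Suppose Assumption 2.1 holds with $s>1$. Let $m\to\infty$ and $m^2/n\to0$, and draw $K$ uniformly from $\{m,\dots,2m-1\}$, independently of the data. Then*

$$\|\widehat f_K-f_0\|_\infty=O_p\big(m/\sqrt n+m^{-s}\log m\big).$$

*For $m\asymp(\sqrt n\log n)^{1/(s+1)}$, the rate is $n^{-s/(2s+2)}(\log n)^{1/(s+1)}$.*

By Corollary 2.1, this beats every nonrandom truncation in the worst case by a power of $n$. By Theorem 2.2(iii), even an oracle choice of $K$ can gain at most the logarithmic factor. In particular, no method of selecting $K$, including cross-validation, attains the optimal rate over $\mathcal H$.

### 3.2 Smoothing the Coefficients

Fix a nonzero $C^\infty$ function $\varphi\ge0$ on $\mathbb R$ with support in $[-1,1]$. Let $\lambda_0,\dots,\lambda_{\underline s}$ be the first orthonormal polynomials for the weight $\varphi$. For $0<b\le1$, define

$$\Lambda(x,y)=\varphi(y)\sum_{j\le\underline s}\lambda_j(x)\lambda_j(y),\qquad T_bF(x)=\int\Lambda(x,y)\,F\big((1-b)x+by\big)\,dy.$$

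This is a boundary kernel smoother of the kind studied by Müller (1991), with a window that always lies in $\mathcal X$. The function $\int\Lambda(x,y)y^i\,dy$ is a polynomial of degree at most $i$. By the binomial formula, $T_b$ therefore does not raise degrees, and it acts on the coefficients of $\widehat P$ as a known triangular matrix. Set

$$\check f=\left\{(1-\epsilon_0)\frac{(T_b\widehat P)^2}{\int(T_b\widehat P)^2\phi}+\epsilon_0\right\}\phi\ \in\mathcal F_K,$$

with $\check f=\phi$ if $T_b\widehat P=0$.

**Theorem 3.2** *Suppose Assumption 2.1 holds. Let $b=(\log n/n)^{1/(2s+1)}$, and let $K$ be nonrandom with $n^\alpha\le K\le\sqrt n/\log^3n$ for some fixed $\alpha>1/(2s+1)$. Then*

$$\|\check f-f_0\|_\infty=O_p\big((\log n/n)^{s/(2s+1)}\big).$$

The choice $K=\lfloor\sqrt n/\log^3n\rfloor$ works for every $s>1/2$. The likelihood then needs to be maximized only once, and only the smoothing step depends on $s$.

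## 4 Conclusion

For densities of smoothness $s>1/2$ that stay above the SNP floor, we have found the exact worst-case uniform rate of the truncated SNP estimator with nonrandom $K$, and the exact range of such $K$ in which it is uniformly consistent. Selection of $K$ cannot deliver the optimal rate, but a linear transformation of the coefficients followed by rescaling does.

The results concern one dimension and a fixed compact support. A logarithmic gap remains between Theorems 2.2(iii) and 3.1, and we do not claim that Proposition 2.1 is sharp.

# Appendix

## A Bounds for Polynomials and the Legendre Kernel

Put $x=\cos t$ and regard functions on $\mathcal X$ as even functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals in $dt$ are over $\mathbb T$ unless stated otherwise. Then $z(t)=1+K|\sin t|$. With $w(t)=1+K\operatorname{dist}(t,2\pi\mathbb Z)$, we have

$$z(t)\le w(t-t')\,z(t'),\qquad\operatorname{Leb}\{z\le Z\}\le CZ/K.$$

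For $F$ on $\mathbb T$, define

$$DF=\frac1K\frac{dF}{dt},\qquad MF(t)=K\int w(t')^{-6}|F(t-t')|\,dt',$$

$$\|F\|_\circ^2=\frac1K\int F^2z\,dt,\qquad\|F\|_*=\sup_{Z\ge1}\frac K{\sqrt Z}\,\|F1_{\{z\le Z\}}\|_\circ.$$

The last is a Morrey-type norm centered at the endpoints. The following facts are immediate from the definitions, and we use them freely.

- $(MF)^2\le CM(F^2)$ and $\int|G|\,MF\,dt=\int|F|\,MG\,dt$.
- $M(z^a)\le Cz^a$ for $|a|\le2$. Hence $K^{-1}\int M(F^2)z\,dt\le C\|F\|_\circ^2$.
- $\|z^{-1/2}\|_*\le C$, $\|1\|_*\le C\sqrt K$ and $\|F\|_\circ\le CK^{-1/2}\|F\|_*$. For even $F$, $\|F\|_2\le\|F\|_\circ$.

Since $1\le w(t-t')z(t')/z(t)$, we also have

$$M(F^2)\le CK^2\|F\|_\circ^2/z.\tag{9}$$

Call $U\ge0$ *slowly varying* if $U(t)\le CU(t')$ whenever $|t-t'|\le\pi/K$. Powers of $z$, functions $MF$, and their products are slowly varying. Such a $U$ satisfies $Uz\le CM(Uz)$, so for any $G$,

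$$\int U|G|z\,dt\le C\int U\,(MG)\,z\,dt.\tag{10}$$

**Lemma A.1** *(a) A trigonometric polynomial $T$ of degree at most $2K$ satisfies $|T|+|DT|\le CMT$.*

*(b) If $F$ is even, bounded and $F^2\le CM(F^2)$, then $\|F\|_\circ\le C\|F\|_2$. This applies to every $F\in\mathcal P_K$.*

*(c) For even Lipschitz $F$, there is $JF\in\mathcal P_K$ with $|F-JF|+|D(F-JF)|\le|DF|+CM(DF)$.*

*(d) $\|MF\|_*+\|M(zF)/z\|_*\le C\|F\|_*$.*

**Proof.** We use a smooth de la Vallée Poussin kernel. Take an even $C^\infty$ function $\chi$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put $\Phi_N(t)=(2\pi)^{-1}\sum_j\chi(j/N)e^{ijt}$. Poisson summation gives $|\Phi_N|+|D\Phi_N|\le CKw^{-7}$ for $N\in\{K,4K\}$.

Part (a) follows from $T=\Phi_{4K}*T$.

For (b), let $B=\{|\sin t|\le a/K\}$ with $a\le1$. By (9), $B$ contributes at most $Ca\|F\|_\circ^2$ to $\|F\|_\circ^2$. Off $B$, we have $z/K\le(1+1/a)|\sin t|$. Choose $a$ so that $Ca\le1/2$.

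For (c), put $JF=\Phi_K*F$, so that $DJF=\Phi_K*DF$. Integrate $|F(t)-F(t-y)|\le K\big|\int_0^y|DF(t-y')|\,dy'\big|$ against $|\Phi_K(y)|$ over $|y|\le\pi$. Fubini's theorem gives $|F-JF|\le CM(DF)$.

For (d), a change of variable gives $\|F(\cdot-t')\|_*\le w(t')\|F\|_*$. Both $MF$ and $M(zF)/z$ are at most $K\int w(t')^{-5}|F(\cdot-t')|\,dt'$. Apply Minkowski's inequality. ∎

Part (a), applied at the point $t$ to $T=p-h(t)$, gives

$$|Dp|\le C(K^{-s}+K^{-\beta})\le CK^{-\beta}.\tag{11}$$

**Lemma A.2** *Let $K\ge2$, $x=\cos t$, $y=\cos t'$ and $z=z(t)$.*

*(a) $|k(x,y)|\le CK^2/z$ and $\int k(x,y)^2dy\le CK^2/z$. Hence $\|q\|_\infty\le CK\|q\|_2$ on $\mathcal P_K$.*

*(b) $\int|k(x,y)|\,dy\le C(\log K+\sqrt{K/z})$.*

*(c) If $\|a\|_{C^\beta}\le C$, then $|\Pi(aF)-a\,\Pi F|\le C\sqrt{K/z}\,\|F\|_2$ for all $F\in L_2$.*

*(d) $K^{-1}\int|k(x,\cos t')|\,z(t')^{1/5}dt'\le Cz^{-1/2}$.*

*(e) $\sin^2t\int|k(x,\cos t')|\,dt'\le C\log K$.*

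**Proof.** By symmetry take $t,t'\in[0,\pi]$, and write $z'=z(t')$ and $w=w(t-t')$. We first derive the classical estimate

$$|k(x,y)|\le CK^2(zz')^{-1/2}w^{-1}.\tag{12}$$

The Legendre polynomials satisfy $|L_j(\cos t)|\le\min\{1,(j\sin t)^{-1/2}\}$ (Szegő (1975, Theorem 7.3.3)). Hence $k(x,x)=\sum_{j<K}(j+\frac12)L_j(x)^2\le CK^2/z$. By the Cauchy–Schwarz inequality, (12) holds when $|t-t'|\le1/K$.

Next, $|L_K|\le Cz^{-1/2}$, so $|DL_K|\le Cz^{-1/2}$ by Lemma A.1(a). Insert the identity $L_{K-1}=xL_K-\sin t\,DL_K$ in the Christoffel–Darboux formula

$$k(x,y)=\frac K2\,\frac{L_K(x)L_{K-1}(y)-L_{K-1}(x)L_K(y)}{x-y}.$$

This gives

$$|k|\le CK(zz')^{-1/2}\Big(1+\frac{\sin t+\sin t'}{|x-y|}\Big)\le\frac{CK(zz')^{-1/2}}{|t-t'|},$$

which completes (12).

Part (a) follows from (12), $z\le wz'$ and $\int k^2dy=k(x,x)$.

For (b), use $dy\le K^{-1}z'dt'$ and $z'^{1/2}\le z^{1/2}+w^{1/2}$. The integral is at most $CK\int(w^{-1}+z^{-1/2}w^{-1/2})\,dt'$.

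Part (c) is Korous's device for freezing a weight (see Szegő (1975, Theorem 7.1.3)). Since $\beta>1/2$,

$$\int k(x,y)^2(a(y)-a(x))^2dy\le\frac{CK}z\int_0^\pi|t-t'|^{2\beta-2}dt'\le\frac{CK}z,$$

and the Cauchy–Schwarz inequality applies.

In (d), the left side is at most $Cz^{-1/2}K\int z'^{-3/10}w^{-1}dt'$. Use Hölder's inequality with exponents $4$ and $4/3$, noting that $K\int z'^{-6/5}dt'+K\int w^{-4/3}dt'\le C$.

For (e), $\sin^2t\le Cz^{3/2}K^{-3/2}\cdot(z/K)^{1/2}$ and $z\le2K$ give $\sin^2t\,|k|\le CK(z/z')^{1/2}w^{-1}$. Since $z^{1/2}\le z'^{1/2}+w^{1/2}$, this is at most $CK(w^{-1}+z'^{-1})$, whose integral is $O(\log K)$. ∎

## B Bounds for the Empirical Process

Let $\rho$ be the $2\pi$-periodization of $Ke^{-Kt}1_{\{t\ge0\}}$, so that $\rho\le CKw^{-6}$. Define

$$\Gamma(t)=\frac K{z(t)}\,\mathbb G\big[\rho(t-\arccos(\cdot))\big].$$

Integration by parts shows that $F(t')=\int\rho(t-t')(F-DF)(t)\,dt$ for Lipschitz $F$. Therefore, for even Lipschitz $F$,

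$$|\mathbb GF|\le K^{-1}\int(|F|+|DF|)\,|\Gamma|\,z\,dt.\tag{13}$$

Let $\mathcal E_A$ be the event that both $W=Y$ and $W=\Gamma$ satisfy

$$MW\le A\kappa\sqrt{\log(2z)/z}\ \text{ on }\mathbb T,\qquad\|W\|_*\le A\kappa.$$

On this event (4) holds, because $|Y|\le CMY$.

**Lemma B.1** *For $n$ large, $\Pr(\mathcal E_A)\ge1-C/A^2$.*

**Proof.** We may assume that $A$ exceeds a large constant and that $\kappa\le1$. In both cases $W(t)=\mathbb G\psi_t$, where

$$\|\psi_t\|_\infty+\|\psi_t\|_2^2\le CK^2/z(t),\qquad\Big\|t\mapsto\int\psi_ta\,dx\Big\|_\circ\le C\|a\|_2\ \text{ for }a\in L_2.\tag{14}$$

For $Y$, this follows from Lemmas A.2(a) and A.1(b). For $\Gamma$, the first bound follows from $\rho\le CKw^{-6}$. For the second, the Cauchy–Schwarz inequality gives $(\int\psi_ta\,dx)^2\le Cz^{-1}M(a^2K|\sin|)(t)$, which we integrate against $K^{-1}z\,dt$.

*Pointwise bound.* The moment form of Bernstein's inequality, followed by Minkowski's inequality, gives for $\mu\ge2$

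$$\big(\mathrm E\,[MW(t)]^\mu\big)^{1/\mu}\le C\big(\kappa\sqrt{\mu/z}+\kappa^2\mu/z\big).$$

For $\mu=2+2\log z(t)$, the right side is at most $C\kappa\sqrt{\log(2z)/z}$. By Markov's inequality,

$$\Pr\Big(MW(t)>cA\kappa\sqrt{\log(2z)/z}\Big)\le(C/A)^\mu\le CA^{-2}z(t)^{-2}.$$

Sum over $t\in(\pi/K)\mathbb Z$ in $\mathbb T$, where $\sum z^{-2}\le C$. Since $MW$ and $z$ are slowly varying, a small enough $c$ extends the required bound to all $t$.

*Bound in $\|\cdot\|_*$.* Fix $Z=2^j$ and work in the Hilbert space with norm $\|F\|_Z=\|F1_{\{z\le Z\}}\|_\circ$. Write $W=n^{-1}\sum_iW_i$ with $W_i(t)=\psi_t(x_i)-\mathbb P_0\psi_t$. By (14),

$$\mathrm E\|W_1\|_Z^2\le CZ,\qquad\|W_1\|_Z^2\le CK^2\log(2Z).$$

By duality from the second part of (14), $\mathrm E\langle W_1,G\rangle_Z^2\le C\|G\|_Z^2$ for nonrandom $G$. Hence $\mathrm E\|W\|_Z^2\le CZ/n$ and

$$\operatorname{Var}\|W\|_Z^2\le n^{-3}\mathrm E\|W_1\|_Z^4+2n^{-2}\mathrm E\langle W_1,W_2\rangle_Z^2\le Cn^{-2}Z\log(2Z).$$

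Chebyshev's inequality gives $\Pr(\|W\|_Z^2>A^2Z/(2n))\le CA^{-4}Z^{-1}\log(2Z)$, which is summable over $j\ge0$. Outside these events, $\|W\|_*\le A\kappa$. ∎

## C Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** The symmetric operator $Tv=\Pi(\omega v)$ on $\mathcal P_K$ has spectrum in $[c,C]$. Also $c\le\|\Pi\ell\|_2\le C$, because $\int\Pi\ell=\int\ell\ge c$. The system is equivalent to

$$v=T^{-1}(F-\tau\Pi\ell),\qquad\tau=\frac{\langle T^{-1}F,\Pi\ell\rangle-\gamma}{\langle T^{-1}\Pi\ell,\Pi\ell\rangle},$$

which gives uniqueness and the first bound. Next, $\omega v-F=\{\omega\Pi v-\Pi(\omega v)\}-\tau\Pi\ell$. Lemma A.2(c) bounds the braces. Applied to the constant function one, it also gives $|\Pi\ell|\le C\sqrt{K/z}$. ∎

**Proof of Lemma 2.2.** Consider $(v,\tau)$ such that $P=p+v$ takes values in $[c_0/2,2c_1]$, and put $u=P-h=v-e$. Since

$$\Psi(P)f_0-P\phi=-u\phi\,\frac{P(P+h)}{P^2+\epsilon_0}=-\omega u+O(u^2),$$

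the measure in (3) can be written as

$$\xi=\Psi(p)\mathbb G-(\omega u+\tau\ell)\,dx+N,\qquad N=V\mathbb G+N_0\,dx,$$

where $V=\Psi(P)-\Psi(p)$ and $|N_0|\le C(u^2+|\tau u|)$. Put $R=\Pi N$ and $r=-\frac12\int u^2\phi$. Then (3) is equivalent to the fixed point equation (5).

*Step 1: the remainder.* Suppose that $|v|$, $|e|$, $|\tau|$ and $M\Gamma$ are all bounded by $U$, a constant multiple of $z^{-a}$ with $0\le a\le1/2$. By (11) and Lemma A.1(a), $|V|+|DV|\le C(|v|+|Dv|)\le CU$. For $q\in\mathcal P_K$, it follows that $|qV|+|D(qV)|\le CU\,Mq$. Now (13), (10) and the symmetry of $M$ give

$$|\mathbb G(qV)|\le\frac CK\int(Mq)\,U^2z\,dt\le\frac CK\int|q|\,U^2z\,dt.$$

The same bound holds for $\int qN_0\,dx$. Taking $q=k(x,\cdot)$, and then $q=R$ with Lemma A.1(b), we obtain

$$|R(x)|\le\frac CK\int|k(x,\cos t')|\,U(t')^2z(t')\,dt',\qquad\|R\|_2+|r|\le C\|U^2\|_\circ.\tag{15}$$

*Step 2: the fixed point.* Let $\mathcal B$ be the compact convex set of pairs with $|v|\le A_1\eta z^{-2/5}$ and $|\tau|\le A_1\eta K^{-1/2}$. For $n$ large, $P$ has the required range on $\mathcal B$, and the right side of (5) is continuous there.

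Apply Step 1 with $U$ a multiple of $\eta z^{-2/5}$. By Lemma A.2(d) and $\|z^{-4/5}\|_\circ\le CK^{-4/5}$,

$$|R|\le C'\eta^2z^{-1/2},\qquad\|R\|_2+|r|\le C'\eta^2K^{-4/5},$$

where $C'$ depends on $A$ and $A_1$. Lemma A.2(b) gives $|\Pi(\omega e)|\le C(K^{-s}\log K+\eta z^{-1/2})$. By Lemma 2.1 and (4), the image $(v',\tau')$ of $(v,\tau)$ satisfies

$$|\tau'|\le(CA+C'\eta)\,\eta K^{-1/2},$$

$$|v'|\le C|Y|+CK^{-s}\log K+(CA+C'\eta)\,\eta z^{-1/2}\le(CA+C'\eta)\,\eta z^{-2/5},$$

after enlarging $C$ and $C'$. Take $A_1=2CA$, and then $n$ so large that $C'\eta\le CA$. The map sends $\mathcal B$ into itself, so Brouwer's theorem gives a fixed point. It satisfies (7) and the first bound in (6).

*Step 3: the refined remainder.* By (4) and (7), Step 1 applies to the fixed point with $U=C_A\eta z^{-1/2}\log K$. Since $\|z^{-1}\|_\circ\le CK^{-1}\sqrt{\log K}$, the second bound in (6) follows from (15). ∎

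## D Proof of Lemma 2.3

Replacing $P$ by $-P$ if necessary, assume that $P\ge0$ at $x=0$. Define

$$\delta=|P|-\widetilde P,\qquad Q=P^2-\widetilde P^2=\delta^2+2\widetilde P\delta,\qquad S=M(\delta^2)^{1/2},\qquad\widetilde g=\widetilde P^2+\epsilon_0.$$

For $n$ large, $c_0/2\le\widetilde P\le2c_1$, and so $|D\widetilde P|\le C$.

*Step 1: $\delta$ behaves like a polynomial.* We claim that, almost everywhere,

$$|\delta|+|D\delta|\le CS.\tag{16}$$

The function $Q$ is a trigonometric polynomial of degree less than $2K$, and $|Q|\le\delta^2+C|\delta|$. By Lemma A.1(a),

$$|Q|+|DQ|\le C(S^2+S),\qquad|DP|\le CMP\le C(S+1).$$

At points where $S\ge1$, use $\delta^2\le|Q|$ and $|D\delta|\le|DP|+|D\widetilde P|$. At points where $S\le1$, use $\delta=Q/(|P|+\widetilde P)$. Its denominator is at least $c_0/2$, and $D$ of the denominator is bounded. This proves (16). By continuity, $|\delta|\le CS$ holds everywhere. Lemma A.1(b) then gives $\|\delta\|_\circ\le C\|\delta\|_2$.

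*Step 2: the likelihood difference.* Let $\nu=\widetilde g^{-1}\mathbb P_n-(1+\tau)\phi\,dx$. By (3), the measure $\xi=\widetilde P\nu$ annihilates $\mathcal P_K$.

We have $\log(1+y)\le y-(\sqrt{1+y}-1)^2$ for $y\ge-1$. Also

$$\big|\sqrt{P^2+\epsilon_0}-\sqrt{\widetilde g}\big|\ge|\delta|\,\frac{|P|+\widetilde P}{|P|+\widetilde P+2}\ge c|\delta|.$$

Take $y=Q/\widetilde g$ and use $\int Q\phi=0$. With $P_-=\max(-P,0)$, so that $\delta=P-\widetilde P+2P_-$, we get

$$\mathbb P_n\log\frac{P^2+\epsilon_0}{\widetilde g}\le\int Q\,d\nu-c\,\mathbb P_n\delta^2=\int\delta^2d\nu+4\int P_-\,d\xi-c\,\mathbb P_n\delta^2.\tag{17}$$

*Step 3: the quadratic terms.* Put $\Delta=|\Gamma|+|\widetilde P-h|+|\tau|$. We have $\nu=\widetilde g^{-1}\mathbb G+(f_0/\widetilde g-(1+\tau)\phi)\,dx$. So (13) implies that, for even Lipschitz $F$,

$$|\mathbb GF|+\Big|\int F\,d\nu\Big|+\Big|\int F\,d\xi\Big|\le\frac CK\int(|F|+|DF|)\,\Delta\,z\,dt.\tag{18}$$

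Let $\bar\eta=\kappa+K^{1/2-\beta}\log K$, which tends to zero. The definition of $\mathcal E_A$, (7), (11) and the bound $\|Dv\|_*\le C\|Mv\|_*\le C\|v\|_*$ give

$$M\Delta\le C_A\eta,\qquad\|\Delta\|_*+\|D\widetilde P\|_*\le C_A\bar\eta.\tag{19}$$

By (16), $\delta^2+|D(\delta^2)|\le CS^2$, and $S^2$ is slowly varying. Hence (18), (10) and (19) yield

$$|\mathbb G\delta^2|+\Big|\int\delta^2d\nu\Big|\le C_A\eta\,\|\delta\|_\circ^2.\tag{20}$$

Since $\mathbb P_0\delta^2\ge c\|\delta\|_\circ^2$ by Step 1, we also have $\mathbb P_n\delta^2\ge c\|\delta\|_\circ^2$ for $n$ large.

*Step 4: the sign changes.* If $P_-=0$, the proof is complete. Otherwise, let $Z$ be the largest value of $z$ at a zero of $P$ in $\mathcal X$. If $P(x)<0$, there is a zero between $0$ and $x$, and $z$ decreases in $|x|$. Thus $\{P<0\}\subset\{z\le Z\}$.

At a zero of $P$, we have $|\delta|=\widetilde P\ge c_0/2$, and so $S\ge c$. Applying (9) at a zero where $z=Z$ gives

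$$\sqrt Z/K\le C\|\delta\|_\circ.\tag{21}$$

Let $G=|DP_-|$, which vanishes outside $\{z\le Z\}$. On $\{P<0\}$ we have $P=-\delta-\widetilde P$. By (16), (19) and (21), for $n$ large,

$$\|G\|_\circ\le\|D\delta\|_\circ+\frac{\sqrt Z}K\|D\widetilde P\|_*\le C\|\delta\|_\circ.$$

Since $\xi$ annihilates $JP_-$, we may apply (18) to $P_--JP_-$. Parts (c) and (d) of Lemma A.1 give

$$\begin{aligned}\Big|\int P_-\,d\xi\Big|&\le\frac CK\int(G+MG)\,\Delta z\,dt=\frac CK\int G\,\Big(\Delta+\frac{M(z\Delta)}z\Big)z\,dt\\&\le C\|G\|_\circ\,\frac{\sqrt Z}K\,\|\Delta\|_*\le C_A\bar\eta\,\|\delta\|_\circ^2.\end{aligned}$$

Together with (20), this bounds the right side of (17) by $(C_A\bar\eta-c)\|\delta\|_\circ^2$, which proves the lemma. ∎

## E Proofs of Theorem 2.2 and Corollary 2.1

**Part (i).** Let $K\ge m$, and suppose that $d=\|\widehat f_K-f_0\|_\infty$ is less than a small constant $d_0$. Then $\widehat P$ has no zero. Taking it positive, we have $\|\widehat P-h\|_\infty\le Cd$, and (3) holds for some $\tau$.

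For nonzero $q\ge0$ in $\mathcal P_m$, define

$$I(q)=\frac{\mathbb P_n[\Psi(h)q]}{\mathbb P_0[\Psi(h)q]},$$

whose denominator equals $\int hq\phi$. Testing (3) against $q$ gives $I(q)=(1+\tau)(1+O(d))$. Comparing with the constant function one, we conclude that in all cases

$$\inf_{K\ge m}\|\widehat f_K-f_0\|_\infty\ge\min\{d_0,\ c\,|I(q)/I(1)-1|\}.\tag{22}$$

Let $j=\lceil m/2\rceil$, let $k_j$ be the Legendre kernel of $\mathcal P_j$, and take $q=k_j(1,\cdot)^2/k_j(1,1)\in\mathcal P_m$. Then $\int q=1$ and $\|q\|_\infty=q(1)=j^2/2$. By Markov's inequality for derivatives of polynomials, $q\ge j^2/4$ on an interval of length $1/(8j^2)$.

Thus $I(q)$ is an average of i.i.d. variables with mean one, variance of order $m^2$, and size $O(m^2)$. Since $m/\sqrt n\to0$, Lindeberg's condition holds. So $(I(q)-1)/\sigma_n$ is asymptotically standard normal, with $\sigma_n\asymp m/\sqrt n$. Also $I(1)-1=O_p(n^{-1/2})=o_p(\sigma_n)$. The claim follows from (22).

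**Part (ii).** Fix $t_0\in(0,1/4)$. Take a smooth $\chi$ with values in $[0,1]$, supported in $[t_0,4t_0]$ and equal to one on $[2t_0,3t_0]$. For $t\in[0,\pi]$, define

$$e(\cos t)=aK^{-s}\chi(t)\cos(Kt-3\pi/4).$$

Let $h=p+e$, where the constant $p=\sqrt{1-\epsilon_0}+O(K^{-s})$ makes $f_0$ a density. For a small $a=a(t_0)\in(0,1]$ and large $K$, we have $f_0\in\mathcal H$. Also $e(1)=0$ and $\|e\|_2\le Cat_0K^{-s}$.

The kernel at the endpoint is $k(1,\cdot)=\frac K2P^{(1,0)}_{K-1}$, a Jacobi polynomial. Darboux's formula (Szegő (1975, Theorem 8.21.8)) states that, uniformly on compact subsets of $(0,\pi)$,

$$P^{(1,0)}_{K-1}(\cos t)=\frac{\cos(Kt-3\pi/4)}{\sqrt{\pi K}\,\sin^{3/2}(t/2)\cos^{1/2}(t/2)}+O(K^{-3/2}).$$

Since $\omega\ge c$, it follows that $\Pi(\omega e)(1)\ge ca\sqrt{t_0}\,K^{1/2-s}$ for large $K$. Lemma 2.1 now gives

$$\omega(1)v_1(1)\ge a\big(c\sqrt{t_0}-Ct_0\big)K^{1/2-s},$$

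where $c$ and $C$ do not depend on $t_0$. Fix $t_0$ so that the right side is positive. By (8), on $\mathcal E_A$,

$$\|\widehat f_K-f_0\|_\infty\ge cK^{1/2-s}-C_A(\kappa+\eta^2).$$

Choose $B=B(A)$ large. For those large $n$ with $B\kappa\le K^{1/2-s}$, the right side is at least $c\eta$. For the remaining $n$, we have $\kappa\ge\eta/(1+B)$, and part (i) with $m=K$ applies to the same $f_0$.

**Part (iii).** For any integer $m\ge1$, let $h^2=a_m+am^{-s}\cos(2\pi mx)$, where $a_m$ normalizes $f_0$. For a small $a>0$ that does not depend on $m$, we have $f_0\in\mathcal H$. The cosine alternates between $\pm1$ at $4m+1$ points of $\mathcal X$, while $f/\phi$ has degree at most $2m-2$ for $f\in\mathcal F_K$ and $K\le m$. Counting zeros gives

$$\|f-f_0\|_\infty\ge cm^{-s}\quad\text{for all }f\in\mathcal F_K,\ K\le m.\tag{23}$$

Take $m=\lceil n^{1/(2s+2)}\rceil$, and use (23) for $K\le m$ and part (i) for $K\ge m$. ∎

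**Proof of Corollary 2.1.** Sufficiency and the upper rate follow from (2).

If $K$ is bounded along a subsequence, (23) rules out uniform consistency. Suppose instead that $K\ge c\sqrt n$ along a subsequence and that the error is $o_p(1)$. Then the error is $o_p(a_n)$ for some $a_n\to0$ with $a_n\sqrt n\to\infty$. This contradicts part (i) with $m=\lceil a_n\sqrt n\rceil$.

For the lower rate, let $m=\lceil n^{1/(2s+1)}\rceil$. Use part (i) when $K\ge m$, part (ii) when $\log n\le K<m$, and (23) with $K$ in place of $m$ when $K<\log n$. ∎

## F Proof of Proposition 2.1

We use a standard Hellinger argument (compare Wong and Shen (1995)). Jackson's theorem and rescaling give $f_K\in\mathcal F_K$ with $\|f_K-f_0\|_\infty\le CK^{-s}$. Since $f_0\ge\epsilon_0\phi$, the variable $\log(f_K/f_0)(x_1)$ has mean and variance $O(K^{-2s})$. Hence

$$\mathbb P_n\log(\widehat f_K/f_0)\ge-O_p(K^{-2s}+n^{-1}).$$

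By Lemma A.2(a), for large $n$ the class $\mathcal F_K$ contains a $1/n$-net for the distance $\|\log f-\log f'\|_\infty$ with at most $n^{3K}$ elements. Put $d(f)=\|\sqrt f-\sqrt{f_0}\|_2$, so that $\mathbb P_0\sqrt{f/f_0}=1-d(f)^2/2$. By Markov's inequality and a union bound, with probability tending to one every element of the net satisfies

$$\mathbb P_n\log(f/f_0)\le-d(f)^2+8K\log n/n.$$

It follows that $d(\widehat f_K)^2=O_p(K\log n/n+K^{-2s})$.

Finally, let $y=\|\widehat f_K-f_K\|_\infty$. Since $(\widehat f_K-f_K)/\phi\in\mathcal P_{2K}$, Lemma A.2(a) gives

$$y\le CK\|\widehat f_K-f_K\|_2\le C(1+\sqrt y)\,K\big(d(\widehat f_K)+K^{-s}\big).$$

The factor $K(d(\widehat f_K)+K^{-s})$ is $o_p(1)$, so $y$ is of at most that order. ∎

## G Proof of Theorem 3.1

By the theorem of Telyakovskii (1966) and Gopengauz (1967), if $\|h\|_{C^s}\le c_1$ and $m$ is large, there is $p\in\mathcal P_m$ with

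$$|e(x)|=|h(x)-p(x)|\le C\big(\sqrt{1-x^2}/m\big)^s\quad\text{on }\mathcal X.$$

We use this $p$ for every $K\in[m,2m)$. Then (8) holds conditionally on $K$, with the same constants for all such $K$. Since $s>1$, we have $\eta^2\le C(\kappa+m^{-s})$. It remains to show that $\|v_1\|_\infty=O_p(m^{-s}\log m)$.

Let $\Pi^\omega$ be the $L_2(\omega\,dx)$ projection on $\mathcal P_K$. Since $\Pi(\omega\Pi^\omega F)=\Pi(\omega F)$, Lemma A.2(c) gives

$$|\Pi^\omega F|\le C|\Pi(\omega F)|+C\sqrt{K/z}\,\|F\|_2.\tag{24}$$

We have $v_1=\Pi^\omega e-\tau_1\Pi^\omega(\ell/\omega)$ with $|\tau_1|\le Cm^{-s}$. Apply (24) and Lemma A.2(b) to the Jackson approximation error of $\ell/\omega$. This gives $\|\Pi^\omega(\ell/\omega)\|_\infty\le C(1+K^{1/2-s})\le C$, so only $\Pi^\omega e$ remains.

Let $\pi_j$ be the orthonormal polynomials for the weight $\omega$. We need Korous's bound $\|\pi_j\|_\infty\le C\sqrt j$. To see it, note that the Legendre projection of $\omega\pi_j$ on $\mathcal P_{j+1}$ is a bounded multiple of $\sqrt{j+1/2}\,L_j$, and apply Lemma A.2(c) with $K=j+1$.

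Write $e(y)=(1-y^2)a(y)$. Since $s>1$, we have $\|a\|_2\le Cm^{-s}$ and $|a(\cos t')\sin t'|\le Cm^{-s}$. Use $1-y^2=(1-x^2)+(x-y)(x+y)$ and the Christoffel–Darboux formula for $\omega$. For a constant $d_K\in(0,1]$,

$$\Pi^\omega e(x)=(1-x^2)\Pi^\omega a(x)+d_K\int\big\{\pi_K(x)\pi_{K-1}(y)-\pi_{K-1}(x)\pi_K(y)\big\}(x+y)\,a(y)\omega(y)\,dy.$$

By (24) and Lemma A.2(e), the first term is at most $Cm^{-s}\log m$ in absolute value. The second is at most $C\sqrt m\,\Sigma_K$, where

$$\Sigma_K=\sum_{j\in\{K-1,K\}}\Big(\Big|\int a\pi_j\omega\,dy\Big|+\Big|\int y\,a\pi_j\omega\,dy\Big|\Big).$$

We average over $K$, as in the classical theory of strong summability. Neither $a$ nor $\omega$ depends on $K$, so Bessel's inequality gives $\sum_K\Sigma_K^2\le C\|a\|_2^2$. For uniformly distributed $K$, therefore, $\mathrm E[m\Sigma_K^2]\le Cm^{-2s}$. ∎

## H Proof of Theorem 3.2

The kernel $\Lambda$ reproduces polynomials of degree $\underline s$. Taylor's formula at $x$ then gives $\|T_bh-h\|_\infty\le Cb^s$. Here constants may also depend on $\varphi$ and $\alpha$.

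Write $T_bF(x)=\int\psi_xF$, where $\psi_x(y)=b^{-1}\Lambda(x,(y-(1-b)x)/b)$. This function is smooth and supported in $\mathcal X$, with $\|\psi_x\|_2\le Cb^{-1/2}$ and $\|\psi_x^{(j)}\|_\infty\le C_jb^{-1-j}$.

Let $(q_x,\sigma_x)=\mathcal S(\Pi\psi_x,0)$, so that $\|q_x\|_2+|\sigma_x|\le Cb^{-1/2}$. If $(v,\tau)=\mathcal S(F,\gamma)$, then $\int\ell q_x=0$ implies

$$T_bv(x)=\int(\omega q_x+\sigma_x\ell)\,v=\int q_xF+\sigma_x\gamma.\tag{25}$$

Applying this to (5), we have on $\mathcal E_A$

$$T_b(\widehat P-h)(x)=\mathbb G[q_x\Psi(p)]+\int(\omega q_x+\sigma_x\ell-\psi_x)\,e+\Big(\int q_xR+\sigma_xr\Big).\tag{26}$$

We show that each term is $O_p(b^s)$ uniformly in $x$. Note that $b^s=\sqrt{\log n/(nb)}$.

*First term.* By (25) with $(F,\gamma)=(Y,0)$, this term is a polynomial in $x$ of degree less than $K$. By Bernstein's inequality for derivatives, its sup norm is at most twice its maximum over a grid in $t$ of spacing at most $1/K$. At each grid point, the summands have variance at most $C/b$. They are bounded by $CKb^{-1/2}$, by Lemma A.2(a). Bernstein's exponential inequality and a union bound over $O(K)$ points give

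$$O_p\Big(\sqrt{\frac{\log n}{nb}}+\frac{K\log n}{n\sqrt b}\Big)=O_p(b^s).$$

*Second term.* With $G_x=(\psi_x-\sigma_x\ell)/\omega$, we have $q_x=\Pi^\omega G_x$. The term is therefore at most $CK^{-s}\inf_{q\in\mathcal P_K}\|G_x-q\|_2$.

The product $Kb$ grows at least like a positive power of $n$. Jackson's theorem with a large fixed $j$ thus approximates $\psi_x$ uniformly from $\mathcal P_{\lceil K/2\rceil}$ within $C_jb^{-1}(Kb)^{-j}\le CK^{-s}$. The functions $1/\omega$ and $\ell/\omega$ are approximated from the same space within $CK^{-s}$. Multiplying the approximations of $\psi_x$ and $1/\omega$ shows that the infimum is at most $Cb^{-1/2}K^{-s}$. So the second term is at most $Cb^{-1/2}K^{-2s}$.

*Third term.* By (6), it is at most $C_Ab^{-1/2}(K/n+K^{-2s})\log^3K$.

Now $K\log^3K/n\le n^{-1/2}$. Also $K^{-2s}\log^3K=o(n^{-1/2})$, because $2s\alpha>2s/(2s+1)>1/2$. Hence the last two terms of (26) are $O((nb)^{-1/2})=o(b^s)$ on $\mathcal E_A$.

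We conclude that $\|T_b\widehat P-h\|_\infty=O_p(b^s)$. Then $\int(T_b\widehat P)^2\phi=1-\epsilon_0+O_p(b^s)$, and the theorem follows from the definition of $\check f$. ∎
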